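\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\si}{\sigma_{\mathrm{in}}}
\newcommand{\se}{\sigma_{\mathrm{ex}}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\title{Markov Chain Gradient Descent On Randomly Placed Data:\\ The Mean Relaxation Time Replaces The Mixing Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model can be trained on a data federation by letting it walk over the network and take a gradient step at each node. Worst-case theory charges this method a factor of the mixing time, yet experiments show little dependence on topology. We prove that the mixing time is not the relevant quantity when arbitrary smooth convex losses are assigned to the nodes once, in random order. The rate is then governed by $K_T$, the \emph{mean} of the relaxation times of the chain, each truncated at the horizon $T$. The result holds at every horizon, including those much shorter than the mixing time. For every lazy symmetric chain, our upper and lower bounds agree within a factor $\ln T$ over an explicit range of step sizes. On vertex-transitive networks the tuned error is $\sqrt{K_T/T}$, up to a factor $\sqrt{\ln T}$. In particular, a walk on a three-dimensional torus of any size attains the rate $1/\sqrt T$ of independent sampling. On every regular graph the penalty for Markov sampling falls to at most the square root of its worst-case value. We also treat strongly convex loss, and show that smoothness cannot be dropped.
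\end{abstract}

\noindent\textbf{Keywords:} Markov chain, Gradient descent, Data federation, Random placement, Convergence rate.

\section{Introduction}

Random-walk methods need very little coordination. The model is the only message, and each step involves one node and one neighbour \cite{johansson,sun,zhao}. The price is that consecutive gradients are dependent. With mixing time $\tau$, the known rate for convex loss is $\sqrt{\tau/T}$, and it is optimal in the worst case \cite{duchi,dorfman,solodkin}. On a three-dimensional torus with $n$ nodes this bound says nothing during the first $n^{2/3}$ steps. Afterwards it remains a factor $n^{1/3}$ above the rate of independent sampling.

Zhao \cite{zhao} studies such a walking model on a data federation, and reports similar convergence on complete, random and small-world networks. The analysis there, which uses the second eigenvalue, does not say when such insensitivity should be expected. There are three obstacles to an answer. First, the insensitivity is false if an adversary decides which node holds which data. Second, analyses based on the long-run variance of the gradients apply only well after the walk has mixed. Third, standard stability arguments charge for every return to a node, so they stall at error $n^{-1/2}$ however long the method runs.

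In this paper the local losses are arbitrary smooth convex functions, and only their assignment to the nodes is random. Let $\rho_2,\dots,\rho_n$ be the nontrivial eigenvalues of the chain. We show that the worst-case factor
\[
\max_{i\ge2}\ \min\Big\{T,\frac1{1-|\rho_i|}\Big\}
\qquad\text{is replaced by}\qquad
\frac1{n-1}\sum_{i\ge2}\min\Big\{T,\frac1{1-|\rho_i|}\Big\},
\]
with a loss of at most one logarithm. The algorithm is unchanged, the bounds are dimension-free, and the variance is measured only at the optimum. The difficulty is that the placement is never redrawn, so the model comes to depend on all of it. Our main step is an exchange argument. It shows that the effect of swapping two nodes is driven by the Markov bias itself, and not by the number of visits to those nodes. This closes a loop of inequalities between stability, displacement and bias.

\section{Related Work}

\subsection{Markov Chain Gradient Descent}

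Duchi et al.\ \cite{duchi} prove the rate $\sqrt{\tau/T}$ for mirror descent, with a matching lower bound. Later work adapts to an unknown mixing time \cite{dorfman}, weakens the noise assumptions \cite{even}, adds acceleration \cite{solodkin}, and obtains high-probability bounds with optimal dependence on $\tau$ \cite{sarkar}. These results allow any placement; see Table~\ref{tab:rates}. Wang et al.\ \cite{wang} study generalization when the chain moves over independent samples, and their optimization error still depends on the spectral gap. Hu et al.\ \cite{hu} compare walks through the covariance in the central limit theorem. Mou et al.\ \cite{mou} give instance-dependent bounds for linear problems, at sample sizes beyond the mixing time. For linear losses, our iterates form a finite version of the random walk in random scenery of Kesten and Spitzer \cite{ks}. Its variance is a sum of return probabilities, which suggests the quantity $K_T$.

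\begin{table}[h]
\centering
\caption{Dependence on the network and the horizon, for vertex-transitive chains and fixed loss parameters. Here $K_T\le\hat K_T\lesssim K_T\ln(2T)$ and $\hat K_T\lesssim\tau$.}
\label{tab:rates}
\renewcommand\arraystretch{1.4}
\begin{tabular}{c|c|c|c}
\hline
Analysis & Convex & Strongly convex & Placement\\ \hline\hline
\cite{duchi,dorfman,solodkin} & $\tilde O(\sqrt{\tau/T})$ & -- & arbitrary\\ \hline
\cite{even} & -- & $\tilde O(\tau/T)$ & arbitrary\\ \hline
this paper, upper bound & $O\big((\hat K_T/T)^{1/2}\big)$ & $\tilde O(K_T/T)$ & random\\ \hline
this paper, lower bound & $\Omega\big((K_T/T)^{1/2}\big)$ & -- & random\\ \hline
\end{tabular}
\end{table}

\subsection{Optimization in Federated Setting}

For gossip methods, Neglia et al.\ \cite{neglia} and Vogels et al.\ \cite{vogels} explain why the spectral gap can be pessimistic when the nodes hold similar data. In those methods every node works in every round. Here one node works at a time, and the nodes may hold very different data. Methods that store a gradient at each node can converge faster once the network has been covered \cite{even}. We study the method that stores nothing.

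Several of our tools are borrowed. Coupling two runs through nonexpansive gradient steps comes from \cite{hardt}, and its combination with the training loss from \cite{lei}. Such couplings were applied to sampling without replacement in \cite{nagaraj,sherman,koren}. The use of a past iterate as comparator comes from \cite{shamir}. For very small steps we use the classical Poisson-equation argument \cite{bmp}. The new parts are the cancellation in the proof of Theorem~\ref{thm:connection} and the multiscale estimate that it makes possible.

\section{Markov Chain Gradient Descent On Randomly Placed Data}

\subsection{Problem Settings}

The network has node set $\V$, with $n=|\V|\ge2$. There are $n$ fixed losses $h_i(x)=\E_a h_i(x;a)$, where the seed $a$ selects a local instance. A \emph{placement} is a bijection $\pi:\V\to[n]$, and node $v$ holds $f_v=h_{\pi(v)}$. The objective
\[
\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{v\in\V}f_v(x)=\frac1n\sum_{i=1}^n h_i(x)
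\]
does not depend on the placement. We use the following notation.
\begin{itemize}
\item $x^*$ is a fixed minimizer of $f$, $x_1$ is a fixed initial model, and $R=\|x_1-x^*\|$. Norms are Euclidean.
\item The external variance is $\se^2=\frac1n\sum_i\|\nabla h_i(x^*)\|^2$.
\item The internal variance is $\si^2=\frac1n\sum_i\E_a\|\nabla h_i(x^*;a)-\nabla h_i(x^*)\|^2$. We put $\sigma^2=\si^2+\se^2$.
\item $X\lesssim Y$ means $X\le CY$ for an absolute constant $C$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$.
\item $\E$ averages over the placement, the walk and the seeds.
\end{itemize}

\subsection{Algorithm}

Algorithm~\ref{alg} is the walking model of \cite{zhao} with the Euclidean mirror map and a constant step size, and without the auxiliary constraint set used there. Neither the nodes nor the model keep a record of past visits.

\begin{algorithm}[h]
\caption{Markov chain gradient descent}\label{alg}
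\begin{algorithmic}[1]
\Require Horizon $T$, step size $\eta$, transition matrix $P$, initial model $x_1$, initial node $v_1$.
\For{$t=1,\dots,T$}
\State Node $v_t$ draws a fresh seed $a_t$ and computes $g_t=\nabla f_{v_t}(x_t;a_t)$.
\State It sends $x_{t+1}=x_t-\eta g_t$ to a node $v_{t+1}\sim P(v_t,\cdot)$.
\EndFor
\State \Return $\bar x_T=\frac1T\sum_{t=1}^Tx_t$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

\subsection{Assumptions}

\begin{Assumption}[Markov chain]\label{as:chain}
$P$ is symmetric, irreducible and aperiodic, and $v_1$ is uniform on $\V$.
\end{Assumption}
\begin{Assumption}[Random placement]\label{as:place}
$\pi$ is uniformly random and is drawn once. The placement, the walk and the i.i.d.\ seeds are independent.
\end{Assumption}
\begin{Assumption}[Smoothness and convexity]
Each $h_i(\cdot;a)$ is convex and has an $L$-Lipschitz gradient.
\end{Assumption}
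\begin{Assumption}[Finite variance at the optimum]\label{as:var}
The minimizer $x^*$ exists and $\sigma<\infty$.
\end{Assumption}

The lazy Metropolis walk on any connected graph has a transition matrix of this kind. On a vertex-transitive chain the initial node may be fixed, by symmetry. Conditioning on the unordered list of losses reduces every exchangeable federation to Assumption~\ref{as:place}. Examples are clients drawn independently from a population, and a dataset split at random.

Let $1=\rho_1>\rho_2\ge\dots\ge\rho_n$ be the eigenvalues of $P$, with orthonormal eigenvectors $\psi_i$. Put $\rho=\max_{i\ge2}|\rho_i|$ and $\trel=1/(1-\rho)$. With the convention $0^0=1$, define
\[
t_i=\sum_{k=0}^{T-1}|\rho_i|^k\asymp\min\Big\{T,\frac1{1-|\rho_i|}\Big\},\qquad
q_k=\frac1{n-1}\sum_{i\ge2}|\rho_i|^k .
\]
Table~\ref{tab:const} lists the network constants. The main one is $K_T$. For a vertex-transitive chain, $K_T^*=\frac{n-1}{n}K_T$. The time $\tau$ is within a constant factor of the usual mixing time \cite{lp}.

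\begin{table}[h]
\centering
\caption{Network constants.}\label{tab:const}
\renewcommand\arraystretch{1.5}
\begin{tabular}{l|l}
\hline
$K_T=\frac1{n-1}\sum_{i\ge2}t_i=\sum_{k=0}^{T-1}q_k$ & mean relaxation time\\ \hline
$K_T^*=\max_v\sum_{i\ge2}t_i\psi_i(v)^2$ & its analogue at the worst node\\ \hline
$G_T=\max_v\sum_{k=0}^{T-1}P^k(v,v)$ & expected visits to the starting node\\ \hline
$\tau=\min\{k\ge1:\ P^k(u,v)\ge\frac1{2n}\text{ for all }u,v\}$ & mixing time\\ \hline
$\Psi_T=1+\sum_{k\in\{1,2,4,\dots\},\,k<T}\sqrt{kq_{2k}}$ & multiscale version of $\sqrt{K_T}$\\ \hline
$\hat K_T=K_T+\min\{\Psi_T^2,G_T\}$ & constant in the upper bounds\\ \hline
\end{tabular}
\end{table}

Lemma~\ref{lem:network} shows that
\begin{equation}\label{eq:compare}
K_T\le\hat K_T\lesssim K_T\ln(2T),\qquad \hat K_T\lesssim\min\{T,\trel\},\qquad \min\{\tau,G_T\}\le4\sqrt{K_T^*T}.
\end{equation}
We abbreviate $\Sigma_T=\si^2+K_T\se^2$ and $\hat\Sigma_T=\si^2+\hat K_T\se^2$.

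\subsection{Convergence Rate}

Define the regret and the Markov bias by
\[
\mathcal R_T=\E\sum_{t=1}^T\big(f_{v_t}(x_t)-f_{v_t}(x^*)\big),\qquad
\beta_t=\E\ip{\nabla f_{v_t}(x^*),x^*-x_t},\qquad B=\sum_{t=1}^T|\beta_t|.
\]
Under independent sampling $B=0$. Under Markov sampling, regret alone does not control the error. For example, take two nodes with losses $x^2/2\pm x$ and holding probability $0.9$. A method that starts at $0$ and then plays the minimizer of the last loss has regret $-0.3(T-1)$, while its error is nonnegative. Hence the conversion in \cite[Theorem 1]{zhao} does not hold as stated. We use the following one.

\begin{Theorem}[Connection between convergence and regret]\label{thm:connection}
Under Assumptions \ref{as:chain}--\ref{as:var}, if $4\eta LG_T\le1$, then Algorithm~\ref{alg} satisfies
\[
\E f(\bar x_T)-f(x^*)\lesssim\frac{\mathcal R_T+2B}{T}+\eta\Sigma_T .
\]
\end{Theorem}

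\subsubsection{Analysis for Convex Loss}

Bounding the bias gives our main result.

\begin{Theorem}[Convex loss]\label{thm:convex}
Under Assumptions \ref{as:chain}--\ref{as:var}, if $4\eta L\min\{\tau,G_T\}\le1$, then
\[
\E f(\bar x_T)-f(x^*)+\frac1{\eta T}\max_{t\le T+1}\E\|x_t-x^*\|^2
\ \lesssim\ \frac{R^2}{\eta T}+\eta\big(\si^2+\hat K_T\se^2\big).
\]
If $4\eta L\tau\le1$, the same bound holds with $K_T$ in place of $\hat K_T$.
\end{Theorem}

Tuning the step size and using \eqref{eq:compare} gives the rate.

\begin{Corollary}\label{cor:convex}
Under Assumptions \ref{as:chain}--\ref{as:var}, let $\eta=\min\big\{R(T\hat\Sigma_T)^{-1/2},\ (4L\min\{\tau,G_T\})^{-1}\big\}$. For every $T$,
\[
\E f(\bar x_T)-f(x^*)\lesssim R\sqrt{\frac{\si^2+\hat K_T\se^2}{T}}+\frac{LR^2\min\{\tau,G_T\}}{T}.
\]
The last term is at most $4LR^2\sqrt{K_T^*/T}$. On a vertex-transitive chain the error is therefore $\lesssim(\sigma+LR)R\,(\hat K_T/T)^{1/2}$.
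\end{Corollary}

\begin{Remark}
By Markov's inequality, at least $99\%$ of the $n!$ placements satisfy this bound with a constant $100$ times larger, in expectation over the walk and the seeds alone.
\end{Remark}

\subsubsection{Analysis for Strongly Convex Loss}

\begin{Theorem}[Strongly convex loss]\label{thm:strong}
Suppose Assumptions \ref{as:chain}--\ref{as:var} hold and each $h_i(\cdot;a)$ is $\mu$-strongly convex. Let $4\eta L\le1$ and $m=\lfloor1/(\eta\mu)\rfloor$, and suppose $4\eta L\min\{\tau,G_m\}\le1$. Then for every $T$,
\[
\E\|x_{T+1}-x^*\|^2\lesssim(1-\eta\mu)^{2T}R^2+\frac\eta\mu\big(\si^2+\hat K_m\se^2\big).
\]
\end{Theorem}

\begin{Corollary}\label{cor:strong}
For these losses let $\kappa=L/\mu$. If $n\ge8\kappa$, $T\ge3$ and $T/\ln T\ge8\kappa K_T^*$, then $\eta=\ln T/(\mu T)$ gives
\[
\E\|x_{T+1}-x^*\|^2\lesssim\frac{R^2}{T^2}+\frac{(\si^2+\hat K_T\se^2)\ln T}{\mu^2T}.
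\]
\end{Corollary}

The mixing time appears neither in this rate nor in the condition on $T$.

\subsubsection{Lower Bounds}

The factor $K_T$ is necessary on every lazy network.

\begin{Theorem}[Lower bound for Algorithm~\ref{alg}]\label{thm:lower}
Suppose Assumptions \ref{as:chain} and \ref{as:place} hold, $\rho_n\ge0$ and $T\ge2$. For all $\eta,L,R>0$ and $\si,\se\ge0$, there are convex quadratic losses on $\mathbb R$ with these parameters such that
\[
\E f(\bar x_T)-f(x^*)\gtrsim
\begin{cases}\dfrac{R^2}{\eta T}+\eta(\si^2+K_T\se^2)&\text{if }2\eta LT\ge1,\\[2mm] LR^2&\text{otherwise.}\end{cases}
\]
If the placement is instead chosen adversarially, the same holds with $t_2=\max_{i\ge2}t_i$ in place of $K_T$.
\end{Theorem}

\begin{Remark}
Consider a lazy vertex-transitive chain, and normalize $\si\le\se=LR$. The worst-case error of Algorithm~\ref{alg} at its best step size lies between constant multiples of $\se R\,(K_T/T)^{1/2}$ and $\se R\,(\hat K_T/T)^{1/2}$. These differ by a factor $O(\sqrt{\ln T})$. They agree when $T\le nK_T$, because then $G_T\le2K_T$. The lower value is also attained when $T\ge16\tau^2/K_T$, by the last sentence of Theorem~\ref{thm:convex}.
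\end{Remark}

While most nodes are still unvisited, no other method can improve the term in $\se$.

\begin{Theorem}[Lower bound for all methods]\label{thm:all}
Suppose Assumptions \ref{as:chain} and \ref{as:place} hold, the chain is vertex-transitive, and $T\le nG_T/4000$. Consider any method that sees the walk and the complete losses at $v_1,\dots,v_T$. There are convex quadratic losses with parameters at most $L,R,\se$, and with $\si=0$, on which its expected error is $\gtrsim\min\{LR^2,\ \se R\sqrt{G_T/T}\}$.
\end{Theorem}

Theorem~\ref{thm:convex} does not follow from the variance of the gradients alone, since it fails without smoothness. The \emph{two-community chain} has two halves of $n/2$ nodes. With probability $1/n$ it moves to a uniform node of the other half, and otherwise to a uniform node of its own half. Here $\rho_2=1-2/n$ and $\rho_3=\dots=\rho_n=0$. Hence $\hat K_T\lesssim1$, and Corollary~\ref{cor:convex} gives the rate $T^{-1/2}$ for smooth loss.

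\begin{Theorem}[Non-smooth loss]\label{thm:nonsmooth}
Take the two-community chain with even $n\ge4$, random placement, and $T=2n$. For every $\eta>0$ there are convex $3$-Lipschitz losses with $R=1$, and a choice of subgradients depending only on the losses met so far, such that $\E f(\bar x_T)-f(x^*)\gtrsim T^{-1/4}$.
\end{Theorem}

\section{Case Studies}

\subsection{Network Settings}

We evaluate the constants for the two-community chain and for lazy Metropolis walks on standard graphs. On the torus of side $\ell\ge3$ and fixed dimension $D$, the eigenvalues satisfy $1-\rho_j\asymp|j|^2/\ell^2$ for integer vectors $j\in(-\ell/2,\ell/2]^D$. Summing over $j\ne0$ gives $q_k\lesssim k^{-D/2}e^{-ck/\ell^2}$ for $k\ge1$, and $q_k\gtrsim k^{-D/2}$ for $1\le k\le\ell^2$. These constants depend on $D$. On the star, the eigenvalue $1-\frac1{2(n-1)}$ has multiplicity $n-2$. Table~\ref{tab:cases} follows by summation.

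\begin{table}[h]
\centering
\caption{Order of the factor multiplying $\se^2$, for $T\ge2$.}\label{tab:cases}
\renewcommand\arraystretch{1.4}
\begin{tabular}{c|c|c|c}
\hline
Network & Adversarial: $t_2$ & Random: $K_T$ & Bound on $\hat K_T$\\ \hline\hline
complete graph, expanders & $1$ & $1$ & $1$\\ \hline
two communities & $\min\{T,n\}$ & $1$ & $1$\\ \hline
torus, $D\ge3$ & $\min\{T,n^{2/D}\}$ & $1$ & $1$\\ \hline
torus, $D=2$ & $\min\{T,n\}$ & $\ln\min\{T,n\}$ & $\ln^2\min\{T,n\}$\\ \hline
ring & $\min\{T,n^2\}$ & $\min\{\sqrt T,n\}$ & $\min\{\sqrt T,n\}$\\ \hline
star & $\min\{T,n\}$ & $\min\{T,n\}$ & $\min\{T,n\}$\\ \hline
\end{tabular}
\end{table}

\subsection{Results}

\emph{Slow mixing alone does no harm.} Tori of dimension at least three and the two-community chain have the rate $1/\sqrt T$, uniformly in $n$ and $T$. The harm comes from frequent returns to the same node. The Metropolis walk on a star rests at each leaf for about $n$ steps, and gains nothing from random placement. This agrees qualitatively with \cite{zhao}, where the star is the slowest topology tested.

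\emph{On regular graphs the penalty is at most the square root of its worst-case value.} For the lazy simple random walk on any connected regular graph, $P^k(v,v)-1/n\lesssim(k+1)^{-1/2}$ for all $v$ and $k$ \cite{op}. Apply this at time $\lceil k/2\rceil$. The spectral expansion then gives $P^k(v,v)-1/n\lesssim\rho^{\lfloor k/2\rfloor}(k+1)^{-1/2}$. Summing, $K_T$, $K_T^*$ and $\Psi_T^2$ are all $\lesssim\sqrt{\min\{T,\trel\}}$. Corollary~\ref{cor:convex} yields
\[
\E f(\bar x_T)-f(x^*)\lesssim(\sigma+LR)R\,\min\Big\{T^{-1/4},\ \frac{\trel^{1/4}}{\sqrt T}\Big\}.
\]
The first bound depends on neither the size nor the shape of the graph. Theorem~\ref{thm:lower} on the ring shows that both exponents are sharp.

\section{Conclusion}

For smooth convex losses placed at random, the cost of Markov sampling is set by the mean of the relaxation times and not by their maximum. This holds both before and after the walk mixes. Some questions remain open. A logarithmic gap persists at intermediate horizons on networks such as the two-dimensional torus. Our proof also needs nonexpansive updates, so it does not cover non-convex loss or general mirror maps, which can be exponentially unstable \cite{vansover}. Placements with local correlations would be a natural next case.

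\appendix
\section{Appendix}

In the proofs of Theorems \ref{thm:connection}--\ref{thm:strong} we translate so that $x^*=0$. We continue the walk and the algorithm beyond time $T$ when needed. Put
\[
\xi(v)=\nabla f_v(0),\qquad D_v(x)=f_v(x)-f_v(0)-\ip{\xi(v),x}\ge0 .
\]
Then $\sum_v\xi(v)=0$ and $\frac1n\sum_vD_v=f-f(0)$. Decompose the gradient as
\[
g_t=\xi(v_t)+\omega_t+d_t,\qquad \omega_t=\nabla f_{v_t}(0;a_t)-\xi(v_t),\qquad d_t=g_t-\nabla f_{v_t}(0;a_t).
\]
Averaging over $a_t$ alone turns $\omega_t$ into $0$ and $d_t$ into $\nabla D_{v_t}(x_t)$. Let $\alpha_t=\E D_{v_t}(x_t)$, and for $j\ge0$ let
\[
A_j=\sum_{t=1}^T\E D_{v_{t+j}}(x_t),\quad F=\sum_{t=1}^T\big(\E f(x_t)-f(0)\big),\quad N=\eta T\Sigma_T,\quad Z=A_0+B+N .
\]
All these quantities are finite. By convexity, $\E f(\bar x_T)-f(0)\le F/T$. Since $K_T\ge1$, we have $\eta T\sigma^2\le N$. Since $\tau\ge1$ and $G_T\ge1$, each step-size condition implies $4\eta L\le1$. We write $\rms X=(\E\|X\|^2)^{1/2}$.

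\subsection{Proof of Theorem \ref{thm:connection}}

Write $G=G_T$ and $K=K_T$. We prove the stronger statement
\begin{equation}\label{eq:transfer}
F\lesssim Z,\qquad \sup_{j\ge0}A_j\lesssim Z,\qquad B\lesssim\sqrt{\eta TG\se^2\,Z}.
\end{equation}
The theorem follows from the first bound, because $\mathcal R_T=A_0-\sum_{t\le T}\beta_t$ and so $Z\le\mathcal R_T+2B+N$.

\paragraph{Step 1: exchanging two nodes.}
For nodes $u,u'$, let $x_t^{uu'}$ be the iterates obtained with the same walk and seeds after the losses at $u$ and $u'$ are exchanged. Put $y_t^{uu'}=x_t-x_t^{uu'}$, which vanishes if $u=u'$. Let $w$ be a uniform node, independent of everything else, and define
\[
Y_j=\sum_{t=1}^T\E\|y_t^{v_{t+j}w}\|^2 .
\]
Condition on the walk, the seeds and $w$, and let $u=v_{t+j}$. The placements $\pi$ and $\pi\circ(u\,w)$ then have the same law. Hence
\[
\E D_u(x_t^{uw})=\E D_w(x_t)=\E f(x_t)-f(0),\qquad
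\E\ip{\xi(u),x_t^{uw}}=\E\ip{\xi(w),x_t}=0 .
\]
Together with Lemma~\ref{lem:smooth}(b), these identities give
\begin{equation}\label{eq:exchange}
F\le2A_0+LY_0,\qquad A_j\le2F+LY_j,\qquad \beta_t=-\E\ip{\xi(v_t),y_t^{v_tw}}.
\end{equation}
In particular $B\le\se\sqrt{TY_0}$. Since $4\eta LG\le1$, all of \eqref{eq:transfer} follows once we show that
\begin{equation}\label{eq:Y}
Y_j\lesssim\eta GZ\qquad\text{for every }j\ge0.
\end{equation}

\paragraph{Step 2: weighting each step by future visits.}
Fix $j$. Let $\Delta_s^{uu'}=\|y_{s+1}^{uu'}\|^2-\|y_s^{uu'}\|^2$ and $H_s=\sum_{k=j+1}^{j+T-s}P^k$. We have $y_1^{uu'}=0$, and $\Delta_s^{uu'}$ depends on the walk only up to time $s$. The Markov property gives
\[
Y_j=\frac1n\sum_{u,u'}\sum_{s<T}\E\Big[\Delta_s^{uu'}\sum_{t=s+1}^T\mathbf 1\{v_{t+j}=u\}\Big]
=\frac1n\sum_{u,u'}\sum_{s<T}\E\big[\Delta_s^{uu'}H_s(v_s,u)\big].
\]
If $v_s\notin\{u,u'\}$, both runs apply the same nonexpansive map, so $\Delta_s^{uu'}\le0$ by Lemma~\ref{lem:smooth}(c). Discard these terms. Since $\Delta_s^{uu'}$ is symmetric in $u$ and $u'$,
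\begin{equation}\label{eq:weighted}
Y_j\le\sum_{s<T}\E\big[\theta_s\Delta_s^{v_sw}\big],\qquad \theta_s:=H_s(v_s,v_s)+H_s(v_s,w).
\end{equation}

We compare $\theta_s$ with the constant $\bar\theta_s=2(T-s)/n$. By Lemma~\ref{lem:network}(a), both lie in $[0,2G]$. The spectral expansion gives
\[
\Big|H_s(u,u')-\frac{T-s}n\Big|\le\sum_{i\ge2}t_i|\psi_i(u)\psi_i(u')| .
\]
Both $v_s$ and $w$ are uniform, so $\E|\theta_s-\bar\theta_s|\le\frac2n\sum_{i\ge2}t_i\le2K$. Therefore
\begin{equation}\label{eq:theta}
\E(\theta_s-\bar\theta_s)^2\le4GK .
\end{equation}

\paragraph{Step 3: the constant part of the weight multiplies the bias.}
Write $y_s=y_s^{v_sw}$. Let $g_s'$ be the gradient used at time $s$ by the run in which $v_s$ and $w$ are exchanged. Then
\[
\Delta_s^{v_sw}=-2\eta\ip{g_s-g_s',y_s}+\eta^2\|g_s-g_s'\|^2 .
\]
Replacing $\pi$ by $\pi\circ(v_s\,w)$ preserves the joint law and fixes $\theta_s$. It exchanges $g_s$ with $g_s'$ and changes the sign of $y_s$. Moreover $\E[\theta_s\ip{\omega_s,y_s}]=0$, because $\theta_s$ and $y_s$ do not involve $a_s$. Thus
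\[
\E[\theta_s\Delta_s^{v_sw}]\le-4\eta\,\E\big[\theta_s\ip{\xi(v_s)+d_s,y_s}\big]+8\eta^2G\,\E\|g_s\|^2 .
\]
Given $(v_s,w)$, the vector $\xi(v_s)$ has second moment $\se^2$. By \eqref{eq:exchange} and \eqref{eq:theta},
\[
-\E[\theta_s\ip{\xi(v_s),y_s}]=\bar\theta_s\beta_s-\E[(\theta_s-\bar\theta_s)\ip{\xi(v_s),y_s}]
\le2G|\beta_s|+2\se\sqrt{GK}\,\rms{y_s}.
\]
By Lemma~\ref{lem:step}, $-\E[\theta_s\ip{d_s,y_s}]\le2G\sqrt{2L\alpha_s}\,\rms{y_s}$ and $\eta\sum_{s\le T}\E\|g_s\|^2\le2N+A_0$. Insert these bounds in \eqref{eq:weighted}, and apply the Cauchy--Schwarz inequality to the sum over $s$:
\begin{align*}
Y_j&\le8\eta G(B+2N+A_0)+8\eta\Big(\se\sqrt{GKT}+G\sqrt{2LA_0}\Big)\sqrt{Y_0}\\
&\le16\eta GZ+16\sqrt{\eta GZ\,Y_0}.
\end{align*}
The last line uses $\eta TK\se^2\le N$ and $2\eta LG\le1$. Taking $j=0$ gives $Y_0\le17^2\eta GZ$. Substituting this back proves \eqref{eq:Y} for all $j$. \qed

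\subsection{Proof of Theorem \ref{thm:convex}}

\textbf{Case 1: $4\eta LG_T\le1$.} Put $W=Z+R^2/\eta$. Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:W}
W\lesssim R^2/\eta+N+B,\qquad \max_{t\le T+1}\E\|x_t\|^2\le2\eta W .
\end{equation}
Set $x_t=x_1$ for $t\le0$, and measure the displacement of the model by
\[
M=\max_{1\le k\le T}\ \frac1k\sum_{t=1}^T\E\|x_t-x_{t-k}\|^2 .
\]

\paragraph{Step 1: displacement controls bias.}
Let $b_{t,j}=|\E\ip{\xi(v_t),x_t-x_{t-j}}|$. We claim that
\begin{equation}\label{eq:chain}
\sum_{t=1}^Tb_{t,j}\le\se\Psi_T\sqrt{TM}\qquad(0\le j\le T).
\end{equation}
This is trivial for $j=0$. For $j\ge1$, write
\[
x_t-x_{t-j}=(x_t-x_{t-1})+\sum_{k\in\{1,2,4,\dots\},\,k<j}\big(x_{t-k}-x_{t-\min\{2k,j\}}\big).
\]
After summation over $t$, the first piece contributes at most $\se\sqrt{TM}$. The piece indexed by $k$ vanishes if $t-k\le1$. Otherwise, condition on the placement, the seeds and the walk up to time $t-k$. This determines the piece and replaces $\xi(v_t)$ by $(P^k\xi)(v_{t-k})$. By Lemma~\ref{lem:cov}, the latter has second moment $\se^2q_{2k}$. The piece is an increment over at most $k$ steps, so by Cauchy--Schwarz it contributes at most $\se\sqrt{q_{2k}}\sqrt{TkM}$. Summing over $k$ proves \eqref{eq:chain}.

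Since $\E\xi(v_t)=0$ and $x_{t-T}=x_1$, we have $|\beta_t|=b_{t,T}$. Thus $B\le\se\Psi_T\sqrt{TM}$.

\paragraph{Step 2: convexity controls displacement.}
For $1\le s<s+k\le T$,
\[
\|x_{s+k}-x_s\|^2=\sum_{r=s}^{s+k-1}\Big(2\eta\ip{g_r,x_s-x_r}+\eta^2\|g_r\|^2\Big).
\]
Average over $a_r$, and use that $D_{v_r}$ is convex and nonnegative:
\[
\E\ip{g_r,x_s-x_r}=\E\ip{\nabla D_{v_r}(x_r)+\xi(v_r),\,x_s-x_r}\le\E D_{v_r}(x_s)+b_{r,r-s}.
\]
Sum over $s$, grouping the terms by the lag $j=r-s$. By \eqref{eq:chain} and Lemma~\ref{lem:step},
\[
\sum_{s=1}^{T-k}\E\|x_{s+k}-x_s\|^2\le\eta k\Big(2\sup_jA_j+2\se\Psi_T\sqrt{TM}+2N+A_0\Big).
\]
The $k$ remaining terms in the definition of $M$ have the form $\E\|x_t-x_1\|^2$, and each is at most $6\eta W$ by \eqref{eq:W}. By \eqref{eq:transfer}, $\sup_jA_j\lesssim W$. Hence $M\lesssim\eta W+\eta\se\Psi_T\sqrt{TM}$, and so
\[
M\lesssim\eta W+\eta^2T\se^2\Psi_T^2 .
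\]

\paragraph{Step 3: closing the loop.}
Let $N'=\eta T\se^2\min\{\Psi_T^2,G_T\}$. Then $B\lesssim\sqrt{N'W}+N'$. This follows from Steps 1 and 2 if the minimum is $\Psi_T^2$, and from \eqref{eq:transfer} if it is $G_T$. By \eqref{eq:W} and Young's inequality,
\[
W\lesssim R^2/\eta+N+N'=R^2/\eta+\eta T\hat\Sigma_T .
\]
Since $F\lesssim W$ and $\E\|x_t\|^2\le2\eta W$ for $t\le T+1$, this proves Case 1.

\medskip\noindent
\textbf{Case 2: $4\eta L\tau\le1$.} Fix a horizon $S\le2T$ and put $A=\sum_{t\le S}\alpha_t$. Note that $K_S\le2K_T$. Since $x_t=x_1-\eta\sum_{s<t}g_s$, the Markov property gives
\[
\sum_{t\le S}\beta_t=\eta\sum_{s<S}\E\ip{U_s,g_s},\qquad U_s=\sum_{k=1}^{S-s}(P^k\xi)(v_s).
\]
We have $\E\ip{U_s,\omega_s}=0$. By Lemmas \ref{lem:cov} and \ref{lem:network}(b), $\E\ip{U_s,\xi(v_s)}\le K_S\se^2$ and $\E\|U_s\|^2\le2\tau K_S\se^2$. With $\E\|d_s\|^2\le2L\alpha_s$, this yields
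\[
\sum_{t\le S}\beta_t\le\eta SK_S\se^2+\eta\sqrt{2\tau SK_S\se^2\cdot2LA}\le4N+2\sqrt{NA}.
\]
Lemma~\ref{lem:step} and Young's inequality now give
\begin{equation}\label{eq:case2}
\frac1\eta\E\|x_{S+1}\|^2+\sum_{t\le S}\alpha_t\lesssim\frac{R^2}\eta+N\qquad(S\le2T).
\end{equation}

It remains to bound $F$. If $\tau>T$, then $f(x_t)-f(0)\le\frac L2\|x_t\|^2\le\|x_t\|^2/(\eta T)$, and \eqref{eq:case2} suffices. If $\tau\le T$, the definition of $\tau$ and Lemma~\ref{lem:smooth}(b) give
\[
\E f(x_t)-f(0)\le2\E D_{v_{t+\tau}}(x_t)\le4\alpha_{t+\tau}+2L\,\E\|x_{t+\tau}-x_t\|^2 .
\]
By Lemma~\ref{lem:cov}, $\E\|\sum_{s=t}^{t+\tau-1}(\xi(v_s)+\omega_s)\|^2\le2\tau\Sigma_T$. Hence
\[
\E\|x_{t+\tau}-x_t\|^2\le4\eta^2\tau\Sigma_T+4\eta^2\tau L\sum_{s=t}^{t+\tau-1}\alpha_s .
\]
Summing over $t\le T$ and using $4\eta L\tau\le1$, we get $F\lesssim N+\sum_{t\le2T}\alpha_t$. Now apply \eqref{eq:case2}. \qed

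\subsection{Proof of Theorem \ref{thm:strong} and Corollary \ref{cor:strong}}

Let $1\le k\le m$. Let $z$ be the result of applying the updates at times $s,\dots,s+k-1$ to the point $x^*=0$. By Lemma~\ref{lem:smooth}(c),
\[
\|x_{s+k}\|\le(1-\eta\mu)^k\|x_s\|+\|z\| .
\]
The walk from time $s$ onward is stationary and independent of $\pi$. So Theorem~\ref{thm:convex} applies to $z$, with $R=0$ and horizon $m$. It gives $\E\|z\|^2\lesssim\eta^2m\hat\Sigma_m\le\eta\hat\Sigma_m/\mu$.

Cut the $T$ steps into blocks of length $m$, the earliest possibly shorter. Minkowski's inequality gives
\[
\rms{x_{T+1}}\lesssim(1-\eta\mu)^TR+\big(\eta\hat\Sigma_m/\mu\big)^{1/2}\sum_{i\ge0}(1-\eta\mu)^{im}.
\]
Since $\eta\mu\le1/4$, we have $(1-\eta\mu)^m\le e^{-3/4}$, and the theorem follows.

In the corollary, $m\le T$, and $4\eta L\le1$ because $K_T^*\ge1/2$. By Lemma~\ref{lem:network}(a), $4\eta LG_m\le4\eta LK_T^*+4\kappa/n\le1$. Finally, $\hat K_m\le\hat K_T$ and $(1-\eta\mu)^{2T}\le T^{-2}$. \qed

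\subsection{Proof of Theorem \ref{thm:lower}}

Let $\mu=\min\{L,1/(2\eta T)\}$ and $h_i(x;a)=\frac\mu2x^2+(z_i+\si a)x$. Here $a$ is a uniform sign, and the numbers $z_i$ have mean $0$ and mean square $\se^2$. Then $x^*=0$. Take $x_1=R$.

With $\gamma=1-\eta\mu$, we have $\gamma^k\ge1/2$ for $k\le T$. Solving the recursion gives
\[
\bar x_T=c_0R-\eta\sum_{s<T}c_s\big(z_{\pi(v_s)}+\si a_s\big),\qquad c_s=\frac1T\sum_{k=0}^{T-s-1}\gamma^k .
\]
Let $m=\lfloor T/2\rfloor\ge T/3$. Then $c_0\ge1/2$, $c_s\ge1/4$ for $s\le m$, and all $c_s$ are nonnegative. By Lemma~\ref{lem:cov}, $\E[z_{\pi(v_s)}z_{\pi(v_t)}]=\se^2q_{|t-s|}\ge0$. Since $q_k$ is nonincreasing, $\sum_{t\le m}q_{|t-s|}\ge K_m\ge K_T/3$ for every $1\le s\le m$. Therefore
\[
\E f(\bar x_T)-f(0)=\frac\mu2\E\bar x_T^2\ge\frac\mu2\Big(\frac{R^2}4+\frac{\eta^2T}{144}\Sigma_T\Big),
\]
which gives both cases.

For the adversarial placement, choose $z_{\pi(v)}=\se\sqrt n\,\psi_2(v)$. The covariance becomes $\se^2\rho_2^{|t-s|}$, and the same computation gives $t_2$ in place of $K_T$. \qed

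\subsection{Proof of Theorem \ref{thm:all}}

We use Le Cam's two-point method. Let $V_T$ be the number of distinct nodes among $v_1,\dots,v_T$. By transitivity and the strong Markov property, each of them receives on average $G_T$ visits in the $T$ steps that begin with its first visit. All these visits occur by time $2T$. Hence $\E V_T\le2T/G_T$.

Put $\delta=0.1\sqrt{G_T/T}$, $s=\min\{\se,LR/(2\delta)\}$ and $\mu=2\delta s/R\le L$. Draw a uniform sign $\theta$. Given $\theta$, draw independent signs $z_v$ with mean $\theta\delta$, and let $\bar z$ be their average. Set $f_v(x)=\frac\mu2x^2-sz_vx$ and $x_1=0$. Given the unordered list of losses, the placement is uniform. The external variance is at most $s^2$, and $x^*=R\bar z/(2\delta)$.

The Kullback--Leibler divergence between the observations under $\theta=1$ and $\theta=-1$ is at most $3\delta^2\E V_T\le0.06$. By Pinsker's inequality, the output $\hat x$ satisfies $\theta\hat x\le0$ with probability at least $0.4$. By Chebyshev's inequality, $|\bar z-\theta\delta|>\delta/2$ with probability at most $4/(n\delta^2)\le0.1$.

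So with probability at least $0.3$ we have both $|x^*|\le R$ and $|\hat x-x^*|\ge R/4$. Hence some list of losses with $|x^*|\le R$ has expected error $\gtrsim\mu R^2=\min\{2\delta\se R,LR^2\}$. \qed

\subsection{Proof of Theorem \ref{thm:nonsmooth}}

The construction adapts the underfitting example of Koren et al.\ \cite{koren}. Let $m=n/2$ and $b=\min\{1,1/(2\eta T)\}$. The model consists of a scalar $z$ and a block $x_S\in\mathbb R^m$ for each nonempty $S\subseteq[n]$. Define
\[
h_i(z,x)=b|z|+\max\Big\{0,\max_{S,j}x_{S,j}\Big\}+\max_{S\ni i}\|x_S\| .
\]
These losses are convex, $3$-Lipschitz and nonnegative, and they vanish at the origin. Start from $z=1$ and $x=0$. The coordinate $z$ stays at least $1/2$, which contributes at least $b/2$ to the error.

In the $x$-coordinates, choose the zero subgradient during the first $2m$ steps. Let $S=\{\pi(v_1),\dots,\pi(v_m)\}$. From time $2m+1$, and for as long as $\pi(v_t)\notin S$, choose the coordinate vector $e_{S,j}$ at time $2m+j$ for $j\le m$, and zero afterwards. These are valid subgradients, because $x\le0$, the coordinate $x_{S,j}$ is still zero when it is used, and every block other than $x_S$ is zero. Once this rule stops, choose any subgradient.

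Let $\mathcal E$ be the event that the walk stays in one half at times $1,\dots,m$ and in the other half at times $2m+1,\dots,4m$. Then
\[
\Pr(\mathcal E)\ge\Big(1-\frac1{2m}\Big)^{3m}\cdot\frac{1-(1-1/m)^{m+1}}2\ge\frac{1-e^{-1}}{16}.
\]
Given the sequence of halves, the nodes are independent and uniform within them. So $\E[\,|S|\mid\mathcal E]\ge(1-e^{-1})m$.

On $\mathcal E$ the rule never stops, and each of the last $m$ iterates has $x_S=-\eta(1,\dots,1)$. Hence the averaged block has norm at least $\eta\sqrt m/4$. The last term of $f$ is at least $|S|/n$ times this norm. The expected error is therefore $\gtrsim b+\eta\sqrt T\gtrsim T^{-1/4}$. \qed

\subsection{Useful lemmas}

\begin{Lemma}\label{lem:smooth}
Let $D:\mathbb R^d\to\mathbb R$ be convex with an $L$-Lipschitz gradient.
\begin{itemize}
\item[(a)] If $D\ge0$, then $\|\nabla D(x)\|^2\le2LD(x)$.
\item[(b)] If $D\ge0$, then $D(x)\le2D(y)+L\|x-y\|^2$.
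\item[(c)] If $D$ is $\mu$-strongly convex with $\mu\ge0$, and $\eta L\le1$, then $x\mapsto x-\eta\nabla D(x)$ is $(1-\eta\mu)$-Lipschitz.
\end{itemize}
\end{Lemma}
\begin{proof}
These facts are standard. Part (a) follows from $0\le D(x-\nabla D(x)/L)\le D(x)-\|\nabla D(x)\|^2/(2L)$. Smoothness and Young's inequality give $D(x)\le D(y)+\|\nabla D(y)\|^2/(2L)+L\|x-y\|^2$, which with (a) proves (b). For twice differentiable $D$, the map in (c) has a symmetric Jacobian with spectrum in $[0,1-\eta\mu]$. The general case follows by mollification.
\end{proof}

\begin{Lemma}\label{lem:step}
If $4\eta L\le1$, then $\E\|d_t\|^2\le2L\alpha_t$ and $\eta\E\|g_t\|^2\le2\eta\sigma^2+\alpha_t$. Moreover, for every $S\ge0$,
\[
\frac1\eta\E\|x_{S+1}\|^2+\sum_{t\le S}\alpha_t\le\frac{R^2}\eta+2\sum_{t\le S}\beta_t+2\eta S\sigma^2 .
\]
\end{Lemma}
\begin{proof}
Apply Lemma~\ref{lem:smooth}(a) to $f_{v_t}(\cdot;a_t)$ minus its linearization at $0$, and take expectations. This gives the first bound. Since $\E\|\xi(v_t)+\omega_t\|^2=\sigma^2$, we get $\E\|g_t\|^2\le2\sigma^2+4L\alpha_t$, which gives the second. By convexity, $\ip{\nabla D_{v_t}(x_t),x_t}\ge D_{v_t}(x_t)$, so $\E\ip{g_t,x_t}\ge\alpha_t-\beta_t$. Insert these bounds in $\|x_{t+1}\|^2=\|x_t\|^2-2\eta\ip{g_t,x_t}+\eta^2\|g_t\|^2$ and sum over $t$.
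\end{proof}

\begin{Lemma}\label{lem:cov}
Let $v$ be uniform and independent of $\pi$. For real polynomials $p$ and $r$,
\[
\E\big\langle(p(P)\xi)(v),(r(P)\xi)(v)\big\rangle=\frac{\se^2}{n-1}\sum_{i\ge2}p(\rho_i)r(\rho_i).
\]
In particular, $\E\ip{\xi(v_s),\xi(v_{s+k})}=\frac{\se^2}{n-1}\sum_{i\ge2}\rho_i^k$.
\end{Lemma}
\begin{proof}
The vectors $\xi(u)$ are exchangeable and sum to zero. So the matrix with entries $\E\ip{\xi(u),\xi(u')}$ equals $\frac{n\se^2}{n-1}(I-\frac1n\mathbf1\mathbf1^\top)$. Multiply it by $p(P)$ on the left and by $r(P)$ on the right, and take the trace divided by $n$. The last statement follows from the Markov property.
\end{proof}

\begin{Lemma}\label{lem:network}
Under Assumption~\ref{as:chain}, the following hold for every $T\ge1$.
\begin{itemize}
\item[(a)] From any initial law, the expected number of visits to a given node in at most $T$ consecutive steps is at most $G_T$. Moreover, $T/n\le G_T\le K_T^*+T/n$.
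\item[(b)] $t_i\le\trel\le2\tau$ for all $i\ge2$.
\item[(c)] $\Psi_T^2\le2K_T\log_2(4T)$ and $\Psi_T^2\lesssim\min\{T,\trel\}$.
\item[(d)] $\min\{\tau,G_T\}\le4\sqrt{K_T^*T}$.
\end{itemize}
\end{Lemma}
\begin{proof}
(a) Apply the strong Markov property at the first visit within the window. The uniform initial law then gives $T/n\le G_T$. The spectral expansion of $P^k(v,v)$ gives the upper bound on $G_T$.

(b) We can write $P^\tau=\frac1{2n}\mathbf1\mathbf1^\top+\frac12Q$ with $Q$ stochastic. Hence $\rho^\tau\le1/2$, and $t_i\le\sum_{k\ge0}\rho^k\le2\tau$.

(c) Since $q_k$ is nonincreasing, $kq_{2k}\le2\sum_{k/2<j\le k}q_j$ for each power of two $k$. These ranges of $j$ are disjoint, so $1+\sum_kkq_{2k}\le2K_T$. The first bound follows by Cauchy--Schwarz over the $1+\lceil\log_2T\rceil$ terms of $\Psi_T$. For the second, sum $\sqrt{kq_{2k}}\le\sqrt k\,e^{-k/\trel}$ over the powers of two below $T$.

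(d) Write $K^*=K_T^*$, and note that $1/2\le K^*\le T$. If $T\le3nK^*$, then (a) gives $G_T\le4K^*\le4\sqrt{K^*T}$. Otherwise let $k=\lceil2nK^*\rceil\le3nK^*\le T$. Since $k|\rho_i|^k\le t_i$, Cauchy--Schwarz gives
\[
\Big|P^k(u,v)-\frac1n\Big|\le\frac1k\sum_{i\ge2}t_i|\psi_i(u)\psi_i(v)|\le\frac{K^*}k\le\frac1{2n}.
\]
Thus $\tau\le3nK^*$. Also $G_T\le4T/(3n)$ by (a). So $\min\{\tau,G_T\}\le\sqrt{\tau G_T}\le2\sqrt{K^*T}$.
\end{proof}

\end{document}
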